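\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{A}
\newtheorem{pblm}{Problem}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\at}{\operatorname{at}}

\title{Identifying Cycles in Relational Causal Models\\ with Quadratically Many Independence Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mutual influence between connected units produces feedback loops that can span a whole network. \citet{ahsan23} proved that the relational causal discovery algorithm RCD is sound and complete for cyclic models that have a relational acyclification. That assumption excludes network-wide feedback, and the guarantee never certifies a cycle. We replace acyclification by a condition called \emph{recurrence}. It holds for reciprocal influence on every skeleton, and for \emph{every} model on almost all locally tree-like skeletons with suitable prescribed degrees. For recurrent models with $n$ variables and $a$ attribute classes, we give a sound and complete algorithm that uses at most $2^{a-1}\binom n2$ independence tests, whatever the degrees and cycle lengths. It also finds every cycle and every dependency shared by all equivalent recurrent models. Exponential dependence on $a$ is unavoidable, and without recurrence or causal sufficiency $2^{\Omega(n)}$ tests are needed for constant $a$. The guarantee holds on any given ground graph or $\sigma$-abstract ground graph. It cannot hold for all skeletons at once: in that sense, Markov equivalence of cyclic relational models is undecidable.
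\end{abstract}

\section{Introduction}

A relational causal model describes how the attributes of linked entities affect one another. A few dependencies serve as a template for a causal graph over an arbitrarily large network. When influence runs both ways, as between the sentiment of users and the engagement of posts, two dependencies can put every variable of the network into one strongly connected component.

\citet{ahsan23} gave the first discovery guarantee for relational models with cycles. Under $\sigma$-faithfulness and causal sufficiency, they show that RCD \citep{maier13} is sound, arrowhead complete, tail complete and Markov complete. They require that every entity has degree above one and that the model has a relational acyclification within its own hop threshold. Their theorem leaves three things open. It does not cover large feedback components. It measures completeness against all directed graphs, among which no cycle is ever identifiable. It also gives no bound on the number of tests, and a search that ignores the relational structure needs exponentially many on a large component.

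We address all three with one algorithm, Layered RCD (LRCD).
\begin{itemize}
\item For \emph{recurrent} models, LRCD has the four guarantees above, with completeness measured against recurrent relational models. It also decides which cycles and dependencies are identifiable. For a fixed number of attribute classes it uses $O(n^2)$ tests and polynomial time (Theorem~\ref{thm:main}). The earlier guarantees follow for LRCD (Corollary~\ref{cor:old}).
\item On regular locally tree-like skeletons, and on almost all irregular ones with suitable degrees, every model is recurrent (Propositions~\ref{prop:scope} and~\ref{prop:random}). There the theorem needs no assumption on the cycles.
\item The bound on tests fails without recurrence and fails without causal sufficiency (Proposition~\ref{prop:lower}). No algorithm is Markov complete for all skeletons simultaneously, even for reciprocal influence (Theorem~\ref{thm:undec}).
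\end{itemize}
Like the theorem they improve, these results concern an independence oracle. We make no finite-sample or experimental claims.

\section{Related Work}

\citet{forre17} introduce $\sigma$-separation and acyclification. \citet{mooij20} use them to transfer the soundness and completeness of PC and FCI to cyclic graphs. We rely on their reduction to DAGs.

\citet{maier13} develop RCD on abstract ground graphs, and \citet{lee15} show that this representation can miss independences of the ground graphs. \citet{lee16} characterize Markov equivalence of acyclic relational models under path semantics and show how to decide it efficiently. \citet{ahsan22} define the $\sigma$-abstract ground graph ($\sigma$-AGG) for cyclic models. It is the setting of \citet{ahsan23}, the work closest to ours. \citet{negro25} allow latent confounders but assume acyclicity.

For DAGs, \citet{brouillard22} show that variable types shrink equivalence classes, and \citet{bang23} study tiers that are known in advance. Our layers are unknown and contain cycles. We search for them by dynamic programming over subsets, a technique used in score-based learning by \citet{koivisto04}. \citet{zhang24} and \citet{mones26} prove lower bounds on the number of tests that are exponential in the size of the largest undirected clique. A feedback component behaves like such a clique, so our upper bound has to use the relational structure.

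\section{Preliminaries}

\subsection{Cyclic Graphical Causal Models}

Let $G$ be a directed, possibly cyclic graph (DCG) on a finite set $V$, without self-loops. We write $AN_G(v)$ for the ancestors of $v$ and $SC_G(v)$ for its strongly connected component. Both contain $v$. Two DCGs are \emph{equivalent} if they have the same $\sigma$-separations.

The \emph{family} $F_G(v)$ consists of $SC_G(v)$ and all parents of its members. Thus $F_G(v)\subseteq AN_G(v)$. Distinct vertices $u,v$ are \emph{linked} if $u\in F_G(v)$ or $v\in F_G(u)$. The set $N[v]$ consists of $v$ and the vertices linked to it. A triple $(x,v,y)$ of distinct vertices is \emph{unshielded} if $x$ and $y$ are linked to $v$ but not to each other. Such a triple is a \emph{collider} if $x,y\in F_G(v)$. The links and colliders form the \emph{pattern} of $G$.

An \emph{acyclification} of $G$ is a DAG obtained by ordering each strongly connected component. The parents of $v$ are $F_G(v)\setminus SC_G(v)$ and the earlier members of $SC_G(v)$. Then $\sigma$-separation in $G$ coincides with $d$-separation in any acyclification \citep{forre17,mooij20}. The adjacencies and v-structures of an acyclification are exactly the links and colliders of $G$. The classical results for DAGs \citep{verma90} therefore read as follows.

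\begin{proposition}[\citealp{verma90,mooij20}]\label{prop:pattern}
Two vertices are linked iff no set of other vertices $\sigma$-separates them. A set that separates the ends of an unshielded triple omits the middle vertex iff the triple is a collider. Two DCGs are equivalent iff they have the same pattern.
\end{proposition}

\subsection{Relational Causal Models (RCMs)}

A schema lists entity classes, relationship classes, cardinalities (\textsc{one} or \textsc{many}) and a set $\A$ of attribute classes. A \emph{skeleton} is a finite bipartite graph whose vertices, called items, are entities and relationships. Each relationship is adjacent to one entity of each of its participating classes, which are distinct. An entity has at most one neighbor in any relationship class where its cardinality is \textsc{one}.

A \emph{relational path} $P$ is a sequence of incident classes in which $I,J,I$ occurs only if $J$ is an entity class with cardinality \textsc{many} in $I$. Its steps are called hops. Under \emph{path semantics}, $P|_i$ is the set of ends of simple paths from item $i$ with class sequence $P$. Under \emph{bridge burning semantics}, $P|_i$ is computed level by level from $\{i\}$. Each level consists of the neighbors of the previous level in the next class, minus all earlier levels. Our theorems hold under both semantics.

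A dependency $P.X\to[I].Y$ has \emph{cause} $X$ and \emph{effect} $Y$, where $X=Y$ is allowed if $P$ has at least one hop. It puts an edge $j.X\to i.Y$ in the \emph{ground graph} whenever $j\in P|_i$. A model with hop threshold $h$ is a set of dependencies with at most $h$ hops each. Like a ground graph, a $\sigma$-AGG has vertices that do not depend on the model and edges that are contributed by individual dependencies. The algorithm uses nothing more.

\begin{definition}[Template]
A template consists of a finite set $V$, a map $\at:V\to\A$, and a finite set $\C$ of candidate dependencies. Each $d\in\C$ has a nonempty set $E_d$ of edges, from vertices of its cause attribute to vertices of its effect attribute. A model is a set $D\subseteq\C$, and its graph is $G_D=(V,\bigcup_{d\in D}E_d)$.
\end{definition}

A skeleton gives a template whose candidates are the dependencies with at most $h$ hops that produce an edge. So does a $\sigma$-AGG of any perspective and any finite hop threshold, with or without intersection variables. Disjoint unions cover several skeletons or perspectives. We put $n=|V|$, $a=|\A|$, $c=|\C|$ and $V_U=\at^{-1}(U)$ for $U\subseteq\A$.

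The \emph{class graph} of $D$ has vertex set $\A$ and an edge, possibly a loop, from the cause to the effect of each $d\in D$. The model is \emph{acyclic} if its class graph is.

\subsection{Relational Causal Discovery (RCD)}

As in \citet{ahsan23}, a discovery algorithm has an oracle for $\sigma$-separation among the vertices $V$ of the true graph $G$. It returns a partial ancestral graph $\mathcal P$, whose edge ends are marked by tails, arrowheads or circles. We say that $\mathcal P$ \emph{contains} $G$ if its edges are the linked pairs and its marks are correct. On an edge between $u$ and $v$, a tail at $u$ asserts $u\in AN_G(v)$ and an arrowhead at $u$ asserts $u\notin AN_G(v)$. We allow an edge to have two tails, which asserts a cycle.

\section{Relational Causal Discovery with Cycles}

\begin{pblm}
Given a template and an oracle for an unknown model, find the edge marks, cycles and dependencies common to all equivalent models, using a number of tests polynomial in $n$.
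\end{pblm}

\subsection{An example beyond acyclification}

Let users react to posts in a many-to-many relationship. Let $h=2$, and let the two attributes Sentiment and Engagement cause each other. Take a connected skeleton with at least two users. Its ground graph is strongly connected, so no independence holds.

Every acyclification joins every two users, however far apart. Hence no fixed hop threshold accommodates the acyclifications on all skeletons. Every complete DAG is equivalent to the ground graph, so PC returns only circles, after $\binom n2 2^{n-2}$ tests. Yet of the four models with $h=2$, only the true one links two users. The feedback is therefore identifiable. LRCD finds it with at most $n(n-1)$ tests.

\section{Recurrence for Cyclic Relational Causal Models}

\subsection{Recurrence}

\begin{definition}[Recurrence]
A model $D$ is recurrent on a template if, whenever $d\in D$ lies on a directed cycle of the class graph, every edge of $E_d$ lies on a directed cycle of $G_D$.
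\end{definition}

The definition does not limit the length of cycles or the size of components. It says that feedback among attribute classes is realized as feedback among variables.

A \emph{chain} is a sequence $\emptyset=U_0\subsetneq\dots\subsetneq U_m=\A$. The \emph{layer} $\ell(v)$ of a vertex is the index $j$ with $\at(v)\in U_j\setminus U_{j-1}$.

\begin{proposition}\label{prop:layer}
A model with graph $G$ is recurrent iff some chain satisfies
\begin{equation}\label{eq:layer}
F_G(v)=N[v]\cap V_{U_{\ell(v)}}\qquad\text{for all }v\in V.
\end{equation}
For any such chain and any linked $u,v$, we have $u\in AN_G(v)$ iff $\ell(u)\le\ell(v)$.
\end{proposition}

\begin{proof}
Suppose the model is recurrent. Order the strongly connected components of the class graph topologically, and let $U_j$ be the union of the first $j$. No edge of $G$ decreases the layer, which gives ``$\subseteq$'' in \eqref{eq:layer}. For ``$\supseteq$'' it suffices to treat $u$ with $\ell(u)\le\ell(v)$ and $v\in F_G(u)$. A directed path from $v$ to $u$ then stays in one layer. By recurrence each of its edges lies on a cycle, so $u\in SC_G(v)$.

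Conversely, assume \eqref{eq:layer}. Parents belong to families, so no edge decreases the layer. If $u,v$ are linked and $\ell(u)\le\ell(v)$, then $u\in F_G(v)\subseteq AN_G(v)$. These two facts prove the last claim. A cycle of the class graph stays in one layer. If $u\to v$ is an edge of one of its dependencies, the last claim gives $v\in AN_G(u)$.
\end{proof}

\subsection{Which models are recurrent}

Call a model \emph{reciprocal} if each of its dependencies on a class cycle is accompanied by a dependency with the reversed edges. This describes mutual influence, as in the example above. Call $E_d$ \emph{biregular} if all vertices of the cause attribute have the same out-degree in $E_d$, and all vertices of the effect attribute have the same in-degree.

\begin{proposition}\label{prop:scope}
A model $D$ is recurrent in each of the following cases.
\begin{enumerate}[(a)]
\item $D$ is acyclic or reciprocal.
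\item $E_d$ is biregular for every $d\in D$.
\item $G_D$ is equivalent to the graph of an acyclic model, and for every $d\in D$ each vertex of the cause attribute has an outgoing edge in $E_d$.
\end{enumerate}
\end{proposition}

\begin{proof}
Case (a) is immediate.

(b) Let $u\to v$ be an edge of a dependency $d$ on a class cycle. Let $S$ be the set of descendants of $v$, including $v$. Let $\rho_X$ be the fraction of the vertices of attribute $X$ that lie in $S$. For a dependency of $D$ from $X$ to $Y$, a fraction $\rho_X$ of its edges start in $S$ and a fraction $\rho_Y$ end in $S$. The former edges are among the latter, so $\rho_X\le\rho_Y$. Equality holds around the class cycle. Hence every edge of $E_d$ that ends in $S$ starts in $S$, and $u\in S$.

(c) Let $K$ be a strongly connected component of the class graph, and suppose an edge within $V_K$ lies on no cycle. Then the subgraph induced on $V_K$ has a sink component $S$ with a parent $w\in V_K\setminus S$. By the hypothesis on outgoing edges, every attribute of $K$ occurs in $S$. So $w$ is linked to another vertex of its own attribute. No acyclic model has such a link, which contradicts Proposition~\ref{prop:pattern}.
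\end{proof}

Case (c) shows that, when every dependency is instantiated at every vertex, having an acyclification that is an acyclic model implies recurrence. Case (b) covers every model on a single item, which is the i.i.d.\ setting. It also covers every model on a skeleton of girth greater than $2h$ in which the number of $R$-relationships at an entity depends only on $R$ and the entity's class. The next result shows that regularity is rarely needed.

\begin{proposition}\label{prop:random}
Fix a schema and integers $h\ge2$ and $\Delta\ge3$. Give every item class between $\nu$ and $\Delta\nu$ labelled items. For each entity and each relationship class $R$ in which its class participates, prescribe its number of $R$-relationships: exactly $1$ for cardinality \textsc{one}, and between $3$ and $\Delta$ for \textsc{many}. Suppose these numbers sum, over each participating class, to the number of items of $R$. Among the skeletons with these degrees and girth greater than $2h$, the fraction on which \textbf{every} model with hop threshold $h$ is recurrent tends to $1$ as $\nu\to\infty$.
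\end{proposition}

The proof is in Appendix~\ref{app:random}.

\subsection{The LRCD algorithm}

\paragraph{Step 1: tests.} For every $U\subseteq\A$ and all distinct $u,v\in V_U$, test whether $V_U\setminus\{u,v\}$ separates $u$ from $v$. Declare a pair linked if none of its tests finds a separation. Declare an unshielded triple $(x,v,y)$ a collider if $x,y$ were separated using some $U$ with $\at(v)\notin U$.

\paragraph{Step 2: layers.} For $W\subsetneq U\subseteq\A$, let $D(W,U)$ be the set of candidates with cause in $U$ and effect in $U\setminus W$ all of whose edges join linked vertices. Call $(W,U)$ \emph{admissible} if the following hold with $B=D(W,U)$:
\begin{enumerate}[label=(S\arabic*)]
\item $F_{G_B}(v)=N[v]\cap V_U$ for all $v\in V_{U\setminus W}$;
\item an unshielded triple $(x,v,y)$ with $v\in V_{U\setminus W}$ is a collider iff $x,y\in V_U$.
\end{enumerate}
Here $N[v]$ and the triples are those found in Step 1. View the admissible pairs as arcs $W\to U$, and \emph{keep} those that lie on a directed path from $\emptyset$ to $\A$.

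\paragraph{Step 3: marks.} For linked $u,v$, form a set $R(u,v)\subseteq\{<,=,>\}$. Each kept pair with $\at(v)\in U\setminus W$ contributes $<$ if $\at(u)\in W$, contributes $=$ if $\at(u)\in U\setminus W$, and contributes $>$ otherwise. Mark the end at $u$ with an arrowhead if $R(u,v)=\{>\}$, with a tail if $R(u,v)\subseteq\{<,=\}$, and with a circle otherwise. This defines $\mathcal P$.

\paragraph{Step 4: dependencies.} Report $d$ as \emph{possible} if $d\in D(W,U)$ for some kept pair. Report it as \emph{certain} if $B=D(W,U)\setminus\{d\}$ violates (S1) for every kept pair with the effect of $d$ in $U\setminus W$.

\subsection{Soundness and completeness of LRCD}

\begin{assumption}\label{a:faith}
The true model is causally sufficient, and conditional independence coincides with $\sigma$-separation in its graph $G$.
\end{assumption}

\begin{assumption}\label{a:rec}
The true model is recurrent on the template.
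\end{assumption}

Let $[G]$ be the set of recurrent models whose graphs are equivalent to $G$. We first show that Step 1 finds the pattern and that Step 2 describes all of $[G]$.

\begin{proposition}\label{prop:tests}
Under A\ref{a:faith} and A\ref{a:rec}, Step 1 returns the pattern of $G$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:pattern}, it suffices to show that every unlinked pair $u,v$ is separated by one of the tests. Take a chain satisfying \eqref{eq:layer}. Assume $\ell(u)\le\ell(v)$ and put $U=U_{\ell(v)}$. Let $G'$ be an acyclification in which $v$ is last in its component.

No edge of $G'$ decreases the layer. The parents of $v$ in $G'$ are $F_G(v)\setminus\{v\}$, which by \eqref{eq:layer} are all its neighbors in $V_U$. So its children lie outside $V_U$.

Consider a path from $v$ to $u$ in $G'$. If its second vertex is a parent of $v$, that vertex is a non-collider in $V_U\setminus\{u,v\}$. Otherwise the path leaves $V_U$ along a directed edge and later returns. The first collider on it is then outside $V_U$ and has no descendant in $V_U$. In both cases $V_U\setminus\{u,v\}$ blocks the path.
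\end{proof}

\begin{proposition}\label{prop:class}
Under A\ref{a:faith} and A\ref{a:rec}, the members of $[G]$ are exactly the unions $B_1\cup\dots\cup B_m$ such that, for some chain, each pair $(U_{j-1},U_j)$ is admissible and each $B_j\subseteq D(U_{j-1},U_j)$ satisfies (S1) for that pair. The chain then satisfies \eqref{eq:layer} for the union. Moreover, if $B\subseteq B'\subseteq D(W,U)$ and $B$ satisfies (S1), so does $B'$.
\end{proposition}

\begin{proof}
We begin with the last claim. An edge $u\to v$ of $G_{B'}$ has $v\in V_{U\setminus W}$ and $u\in N[v]\cap V_U=F_{G_B}(v)$. Adding such edges to $G_B$ creates no new ancestor relation and gives no component a new outside parent. So the families do not change.

Next, consider any chain and any sets $B_j\subseteq D(U_{j-1},U_j)$, with union $D'$. No edge of $G_{D'}$ decreases the layer, so each cycle stays in one layer. The edges into layer $j$ are those of $B_j$. Therefore
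\begin{equation}\label{eq:local}
F_{G_{D'}}(v)=F_{G_{B_j}}(v)\qquad\text{whenever }\ell(v)=j.
\end{equation}

Suppose the pairs are admissible and each $B_j$ satisfies (S1). By \eqref{eq:local}, $F_{G_{D'}}(v)=N[v]\cap V_{U_{\ell(v)}}$, where $N$ refers to $G$. Hence $G_{D'}$ has the same links as $G$, and by (S2) the same colliders. Propositions~\ref{prop:pattern} and~\ref{prop:layer} give $D'\in[G]$.

Conversely, let $D'\in[G]$. Its pattern is that of $G$, and some chain satisfies \eqref{eq:layer} for it. Let $B_j$ be the dependencies of $D'$ with effect in $U_j\setminus U_{j-1}$. Each edge $u\to v$ of $G_{B_j}$ has $u\in N[v]\cap V_{U_j}$, so $B_j\subseteq D(U_{j-1},U_j)$. Equations \eqref{eq:layer} and \eqref{eq:local} give (S1) for $B_j$, and hence for $D(U_{j-1},U_j)$. Equation \eqref{eq:layer} also gives (S2).
\end{proof}

\begin{theorem}\label{thm:main}
On every template, under A\ref{a:faith} and A\ref{a:rec}, LRCD is
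\begin{enumerate}[(i)]
\item sound: $\mathcal P$ contains $G$;
\item arrowhead complete: if $u,v$ are linked and $u$ is an ancestor of $v$ in no member of $[G]$, their edge has an arrowhead at $u$;
\item tail complete: if $u,v$ are linked and $u$ is an ancestor of $v$ in every member of $[G]$, their edge has a tail at $u$;
\item Markov complete: two recurrent models yield the same $\mathcal P$ iff their graphs are equivalent;
\item cycle complete: distinct $u,v$ share a strongly connected component in every (some) member of $[G]$ iff they are linked and $R(u,v)$ equals (includes) $\{=\}$;
\item dependency complete: a candidate belongs to every (some) member of $[G]$ iff it is reported as certain (possible).
\end{enumerate}
It uses at most $2^{a-1}\binom n2$ tests, all chosen in advance, and $O(3^a n^2(n+c))$ operations.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:class}, every member of $[G]$ satisfies \eqref{eq:layer} for a chain of kept pairs, and every kept pair occurs in such a chain for some member. Fix such a member and chain, and let $u,v$ be linked. By Proposition~\ref{prop:layer}, $\ell(u)<\ell(v)$ means that $u$ is an ancestor of $v$ but not conversely, and $\ell(u)=\ell(v)$ means that they share a component. So $R(u,v)$ lists exactly the ancestral relations between $u$ and $v$ that occur in $[G]$.

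This proves (ii) and (iii). It proves (i) because the true model belongs to $[G]$, and (v) because vertices in one component are linked.

For (iv), equivalent graphs give the same test results and hence the same output. Conversely, $\mathcal P$ determines the links. If $(x,v,y)$ is a collider, then in no member of $[G]$ is $v$ an ancestor of $x$: otherwise $x$ and $v$ would have the same family, and $y$ would be linked to $x$. The same holds for $y$, so both edges have arrowheads at $v$. If instead we are given these two arrowheads, soundness excludes $v$ from $F_G(x)$ and $F_G(y)$, so $x,y\in F_G(v)$. Thus $\mathcal P$ determines the pattern, and Proposition~\ref{prop:pattern} applies.

For (vi), the claim about possible dependencies follows from Proposition~\ref{prop:class} with $B_j=D(U_{j-1},U_j)$. Some member omits $d$ iff, for some kept pair with the effect of $d$ in $U\setminus W$, a subset of $D(W,U)\setminus\{d\}$ satisfies (S1). By the last claim of Proposition~\ref{prop:class}, this happens iff $D(W,U)\setminus\{d\}$ itself satisfies (S1).

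Each pair of vertices lies in $V_U$ for at most $2^{a-1}$ sets $U$, which bounds the tests. There are at most $3^a$ pairs $(W,U)$. For each, we count in $O(cn^2)$ operations how many dependencies contribute each edge. Checking (S1), with or without one dependency removed, then takes $O(n^2)$ operations, and checking (S2) takes $O(n^3)$. Two graph searches find the kept pairs.
\end{proof}

\begin{corollary}
On the regular skeletons described after Proposition~\ref{prop:scope}, and on almost all skeletons in the sense of Proposition~\ref{prop:random}, Theorem~\ref{thm:main} holds for every cyclic model under A\ref{a:faith} alone. There $[G]$ is the class of all equivalent models with hop threshold $h$.
\end{corollary}

The proof of \citet{ahsan23} uses the acyclification assumption in the form of \citet{mooij20}: every ancestor relation of $G$ holds in some acyclification that is the graph of an acyclic model. LRCD covers this case on any $\sigma$-AGG, whether or not the true model is recurrent.

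\begin{corollary}\label{cor:old}
Under A\ref{a:faith} and this acyclification assumption, LRCD is sound and Markov complete. It finds every arrowhead and tail that is common to all DCGs equivalent to $G$.
\end{corollary}

\begin{proof}
The oracle is also the oracle of an acyclic, hence recurrent, model. So Theorem~\ref{thm:main} applies to that model. Markov completeness follows, and a mark common to all equivalent DCGs is common to $[G]$. Every mark of $\mathcal P$ is correct in all the acyclifications supplied by the assumption. The ancestor relations of these acyclifications together are exactly those of $G$, so the mark is correct in $G$.
\end{proof}

\subsection{Identification of relational cycles}

Every DCG is equivalent to a DAG, so a cycle can never be certified against all DCGs. Against recurrent relational models it often can.

\begin{corollary}
Assume A\ref{a:faith} and A\ref{a:rec}. If a strongly connected component of $G$ contains two vertices of the same attribute, LRCD joins them by an edge with two tails, and no acyclic model is equivalent to $G$.
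\end{corollary}

\begin{proof}
The two vertices are linked and lie in the same layer of every chain. So $R(u,v)=\{=\}$, and Theorem~\ref{thm:main}(v) applies.
\end{proof}

Consider the model on which \citet{ahsan23} show that RCD fails. Attributes $X1$ of $A$ and $Y1$ of $B$ cause each other across $AB$, the attribute $Z1$ of $C$ causes $Y1$ across $BC$, and $h=2$. The model is reciprocal. In its $\sigma$-AGG, $[A].X1$ and $[A,AB,B,AB,A].X1$ share a component, so they do in every member of $[G]$. The only candidates involving $X1$ are the two that form the feedback loop. LRCD therefore reports both as certain.

\subsection{Limits on efficiency and completeness}

\begin{proposition}\label{prop:lower}
Consider deterministic algorithms that find the linked pairs using adaptive tests between arbitrary sets of vertices.
\begin{enumerate}[(a)]
\item On a single item with $a$ attributes, $\binom a2 2^{a-2}$ tests are needed. LRCD uses exactly this many.
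\item Without recurrence, $\binom n2 2^{n-2}$ tests can be needed, even for $a=1$ and $h=4$.
\item With three observed attributes and one latent attribute, $2^{\Omega(n)}$ tests can be needed, even for acyclic models with $h=4$.
\end{enumerate}
\end{proposition}

Part (a) is the usual argument for complete DAGs \citep[cf.][]{zhang24}. The proof is in Appendix~\ref{app:lower}.

Theorem~\ref{thm:main} concerns the template on which the tests are made. For acyclic models under path semantics, \citet{lee16} learn the equivalence class for all skeletons at once. This cannot be done for cyclic models.

\begin{theorem}\label{thm:undec}
It is undecidable whether two given models over a given schema have equivalent ground graphs on every skeleton. This holds under both semantics, for reciprocal models with hop threshold $8$ and binary one-to-one relationships. It remains true if only skeletons in which every entity has degree above one are considered.
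\end{theorem}

The proof is in Appendix~\ref{app:undec}. The oracle of a known model can be simulated on any skeleton. So no halting algorithm, even one that may choose the skeletons it queries, gives the same output for two such models exactly when they are equivalent on all skeletons. There is also no computable bound on the diameter of a connected skeleton needed to tell two such models apart. Indeed, with one-to-one relationships the connected skeletons of a given diameter form a finite, computable list.

\section{Conclusion}

Recurrence arranges the attribute classes in layers, and the layers can be found by tests that condition on whole attribute classes. This gives sound and complete discovery with quadratically many tests, including the identification of feedback that spans the network. On regular and on typical locally tree-like skeletons, it applies to every cyclic model. The conditioning sets are large, and carrying out such tests on finite samples remains an open problem.

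\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:random}}\label{app:random}

Constants in $O(\cdot)$ depend only on the schema, $h$ and $\Delta$. Give each item of class $I$ one \emph{stub} of type $(I,J)$ for each of its prescribed neighbors in class $J$. Pair the stubs of type $(I,J)$ with those of type $(J,I)$ uniformly at random, independently for each pair of incident classes. Every skeleton with the prescribed degrees arises from the same number of pairings.

This is a configuration model with finitely many colors and bounded degrees. In such a model, if the empirical degree distribution converges, the probability of having no cycle of length at most a fixed $g$ tends to a positive limit \citep[Section~4]{bordenave15}. By passing to subsequences, the probability of girth greater than $2h$ is bounded away from zero. So it suffices to show that, with probability $1-o(1)$, either the girth is at most $2h$ or all models are recurrent.

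\paragraph{Circuits.} Say that $I$ \emph{branches toward} $J$ if $I$ is an entity class with cardinality \textsc{many} in $J$. An item of $I$ has at least three neighbors in an incident class $J$ in this case, and exactly one otherwise.

A \emph{circuit} is a cyclic sequence $I_0,\dots,I_{L-1}$ of incident classes, $2\le L\le ah$, with some positions declared \emph{strict}. Position $j$ is a \emph{turn} if $I_{j-1}=I_{j+1}$. A turn is \emph{wide} if $I_j$ branches toward $I_{j+1}$. We require strict turns to be wide.

A walk $(i_j)$ in the skeleton, indexed by an interval of integers, is \emph{legal} if $i_j$ has class $I_{j\bmod L}$ and $i_{j-1}\ne i_{j+1}$ at strict positions. Legal walks can always be prolonged in both directions. The circuit \emph{closes} if every finite legal walk is part of a periodic legal walk.

Suppose that the girth exceeds $2h$ and that all circuits close. Under either semantics, $P|_i$ is then the set of ends of the non-backtracking walks from $i$ that follow $P$. A dependency on a class cycle lies on one with at most $a$ dependencies. If all of these have zero hops, each of its edges lies on a cycle within one item. Otherwise, concatenate their reversed paths and declare the interior positions of each path strict. This is a circuit. An edge of the dependency gives a legal walk, and a periodic extension of that walk gives a closed directed walk through the edge. So every model is recurrent.

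There are $O(1)$ circuits. It remains to show that each closes with probability $1-o(1)$.

\paragraph{Removing turns that are not wide.} If $L=2$, a legal walk alternates between one entity and its relationships. It can be repeated periodically. If the entity position is strict, we first append a relationship different from the first and last ones.

Let $L\ge4$ and let $j$ be a turn that is not wide. Then $j$ is not strict, and every legal walk has $i_{j-1}=i_{j+1}$. Delete positions $j$ and $j+1$, and make $j-1$ non-strict. This gives a shorter circuit. We claim that the original circuit closes if the shorter one does.

Prolong a given legal walk until its ends are outside positions $j-1,j,j+1$, and delete its excursions to position $j$. Extend the result to a periodic legal walk of the shorter circuit, and choose a period longer than the given walk. Within one period, restore the deleted excursions and insert new ones at the other visits to position $j-1$. A new item $i_j$ must avoid $i_{j-2}$ only if $j-1$ was a strict turn, and $i_{j+2}$ only if $j+1$ was one. In either case $I_{j-1}$ branches toward $I_j$, so one of at least three choices works. This proves the claim.

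By induction, we may assume that all turns are wide. Walks can then always be prolonged without backtracking.

Suppose no $I_j$ branches toward $I_{j+1}$. Each step is then a surjective map from the items of $I_j$ to those of $I_{j+1}$. Going around the circuit shows that these maps are bijections, so the circuit closes. The same holds if no $I_j$ branches toward $I_{j-1}$. We may therefore fix one forward and one backward branching position.

\paragraph{Joining distant items.} Call an item of $I_0$ \emph{clean} if its ball of radius $6L$ induces a tree. We show that the following holds with probability $1-o(1)$.
\begin{quote}
$(\ast)$ Let $x,y$ be clean items at distance greater than $12L$. Let $\alpha$ be a stub of type $(I_0,I_1)$ at $x$, and $\beta$ a stub of type $(I_0,I_{L-1})$ at $y$. Then some non-backtracking walk starts with $\alpha$, follows the circuit a whole number of times, and ends with $\beta$.
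\end{quote}
We use a two-sided search in the manner of \citet{bollobas82}. Fix $\alpha,\beta$ on distinct items, and put $t=\lceil0.6\log_2\nu\rceil$. A forward search starts with $\alpha$ active, and a backward search with $\beta$ active. In each of $t$ rounds, each search takes $L$ steps along the circuit in its own direction. The backward search omits its very last step.

In a step, the search reveals the partners of its active stubs one at a time and deactivates these stubs. If a partner lies on an item not yet seen by either search, another stub of that item toward the next class is activated. At the fixed branching position, two are activated. If the partner lies on an item already seen, there is a \emph{collision}: nothing is activated, and the partner is deactivated if it was active.

Give $\alpha$ and $\beta$ weight $1$. Pass weights on to newly activated stubs, splitting them equally when two are activated. In round $i$ each active stub has weight at most $2^{1-i}$, so a collision destroys weight at most $2^{2-i}$. Round $i$ reveals at most $2L\,2^i$ pairs. Only $O(2^t)$ items are ever seen. So each revealed pair is a collision with conditional probability at most $p=O(\nu^{-0.4})$.

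The first $\lceil0.1\log_2\nu\rceil$ rounds contain seven or more collisions with probability $O((\nu^{0.1}p)^7)=O(\nu^{-2.1})$. A later round $i$ contains at least $k=\lceil 2^i/(16t)\rceil$ collisions with probability at most
\[
\binom{2L\,2^i}{k}p^k\le(32eLtp)^k=o(\nu^{-3}).
\]
If $x,y$ are clean and at distance greater than $12L$, the first six rounds contain no collision. Outside the events just bounded, the total weight destroyed is then at most $6\cdot2^{-5}+t\cdot\frac1{4t}<\frac12$. The forward search thus ends with at least $2^{t-1}$ active stubs of type $(I_0,I_1)$. The backward search ends with at least $2^{t-2}$ of type $(I_1,I_0)$.

Given any outcome of the searches with this many active stubs, the rest of the pairing is uniform. There are at most $\Delta\nu$ stubs of each type. So the probability that no forward active stub is paired with a backward one is at most
\[
\bigl(1-2^{t-2}/(\Delta\nu)\bigr)^{2^{t-1}}=\exp(-\Omega(\nu^{0.2})).
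\]
Any such pair completes the required walk. A union bound over the $O(\nu^2)$ choices of $\alpha,\beta$ proves $(\ast)$.

\paragraph{Reaching clean items.} For bounded $k$, the expected number of connected subgraphs with $k$ items and $k+1$ edges is $O(1/\nu)$. So, with probability $1-o(1)$, every ball of radius $20L$ contains at most one cycle. Assume this. We claim that any finite legal walk can be prolonged, at either end, by at most $9L$ non-backtracking steps to a clean item at position $0$.

Consider the ball of radius $20L$ about that end. If it has no cycle, the claim is clear. Otherwise let $Z$ be its cycle, and measure distances within the ball. Once a non-backtracking walk takes a step away from $Z$, all its later steps in the ball lead away from $Z$.

At a branching position there are at least two choices. One of them leads away from $Z$, unless the walk is on $Z$ and did not arrive along $Z$. In that case it can step along $Z$, and it can leave $Z$ by the next branching position. So a step away from $Z$ can be taken within $2L$ steps. After $6L$ further steps the distance to $Z$ exceeds $6L$, and fewer than $L$ more steps reach position $0$. The ball of radius $6L$ about the item reached lies in the larger ball and misses $Z$. So that item is clean.

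Finally, prolong a given legal walk so that it runs from a clean item $y$ to a clean item $x$. Degrees are bounded, so for large $\nu$ some item of $I_0$ is at distance greater than $21L$ from both. The claim then gives a clean item $z$ at distance greater than $12L$ from both. Apply $(\ast)$ to $(x,z)$ and to $(z,y)$. All turns are wide, so the stubs can be chosen to avoid backtracking at $x$, $z$ and $y$. The resulting closed walk is legal when repeated periodically. Hence the circuit closes. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Two sets are separated by a third iff all pairs of their elements are.

(a) Take a complete DAG ordered as $S,x,y$ and then the remaining vertices, and delete $x\to y$. Its only separation is that of $x$ and $y$ by $S$. An algorithm run on a complete DAG must make this test for every $\{x,y\}$ and $S$, since otherwise it cannot tell the two graphs apart. There are $\binom a2 2^{a-2}$ such tests, and they are the tests of Step 1.

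(b) Take $n$ entities of a class $I$ with one attribute $X$. Join the $i$th to a common entity of a class $J$ by a relationship of its own class $R_i$. For $i\ne j$, the dependency $[I,R_j,J,R_i,I].X\to[I].X$ contributes the single edge $i.X\to j.X$. So every DAG on $n$ vertices is a ground graph, and the argument of (a) applies.

(c) Use the same skeleton with $2m+2$ entities of class $I$, observed attributes $X,W,Y$, and a latent attribute. On distinct entities choose an $X$-variable $u$, a $Y$-variable $v$, $W$-variables $w_1,\dots,w_m$ and latent variables $l_1,\dots,l_m$.

Let $G^*$ have the edges $u\to v$ and $u\to w_i\to v$ for all $i$. For $S\subseteq\{w_1,\dots,w_m\}$, let $G^S$ have $u\to w_i$ for all $i$, together with $w_i\to v$ for $w_i\in S$ and $w_i\leftarrow l_i\to v$ for $w_i\notin S$. All other variables are isolated. These are graphs of acyclic models.

In all of them, no observed set separates $w_i$ from $u$ or from $v$. An observed set separates $w_i$ from $w_j$ iff it contains $u$ and not $v$. The pair $u,v$ is inseparable in $G^*$. In $G^S$ it is separated exactly by the observed sets that meet $\{w_1,\dots,w_m\}$ in $S$. So each test distinguishes $G^*$ from at most one $G^S$, and $2^m$ tests are needed on $G^*$. \qed

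\subsection{Proof of Theorem~\ref{thm:undec}}\label{app:undec}

We reduce from a tiling problem. Detecting defects of a grid through inequalities is an idea familiar from query containment \citep{calvanese98}. Here the inequality comes from the fact that a relational path cannot return to its first item.

\paragraph{Tiles.} It is undecidable whether a finite set of Wang squares tiles some rectangle with a white boundary. This is Lemma~3.2 of \citet{yang14}, with its tiles cut into unit squares using fresh colors.

Replace each tile by all its variants in which some white sides, no two of them opposite, receive a new color $\#$. Give each variant a row parity and a column parity, in all four ways. Say that $t'$ \emph{fits right of} $t$ if:
\begin{itemize}
\item the touching colors agree and are not $\#$;
\item the row parities agree and the column parities differ;
\item $t$ and $t'$ agree on whether north is $\#$, and on whether south is $\#$.
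\end{itemize}
Define \emph{fits above} in the same way, exchanging rows with columns and north and south with east and west. A \emph{solution} is a rectangular array of fitting tiles whose outer sides are $\#$ and whose bottom row is odd. A solution exists iff a white rectangle can be tiled. (Four copies of a white rectangle form one with at least two rows and two columns.)

\paragraph{Schema.} Take one entity class for each tile. Take one binary one-to-one relationship class for each horizontally or vertically fitting ordered pair. Entities thus have right, left, upper and lower neighbors. An entity is a \emph{start} if its row is odd and its west and south are $\#$. It is a \emph{top} if its north is $\#$. We use the following relational paths.
\begin{itemize}
\item \emph{Faults}: paths from $t'$ through $t$ to $t''$, where $t'\ne t''$ lie on the same side of $t$; and paths through four relationships that go right, up, left, down or left, up, right, down.
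\item \emph{Horizontal moves}: paths that go up, right, down from $t$ to a tile that fits right of $t$.
\item \emph{Vertical moves}: one step up, from an odd-row tile with east $\#$ or from an even-row tile with west $\#$.
\end{itemize}
These paths have at most $8$ hops. Because of the parities, no class repeats on any of them, except that a fault through four relationships may end in its initial class. So under both semantics, each path relates exactly the distinct end items of the walks that follow it. Reversing a path reverses this relation.

A skeleton is \emph{faultless} if no fault relates two entities. Then each entity has at most one neighbor on each side, and every walk of the two four-step kinds returns to its first entity.

\paragraph{Models.} Each entity class has its own attributes $X_1,X_2,Y_1,Y_2,Y_3,Z$. Start classes also have an attribute $Q$. Write $\leftrightarrows$ for a dependency together with its reverse. Both models contain:
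\begin{itemize}
\item $X_1\leftrightarrows X_1$ and $Y_1\leftrightarrows Y_1$ along every move;
\item $X_2\leftrightarrows X_2$, $Y_2\leftrightarrows Y_2$ and $Y_3\leftrightarrows Y_3$ across every relationship;
\item $X_1\leftrightarrows X_2$ and $Y_1\leftrightarrows Y_2$ within every top;
\item $Y_2\leftrightarrows Y_3$ along every fault;
\item $X_1\to Y_1$, $X_2\to Y_2$, $Z\to X_2$ and $Z\to Y_3$ within every entity;
\item $X_1\to Q\to Y_1$ within every start.
\end{itemize}
Within every start, the model $\mathcal M$ also has $Q\to X_1$, and the model $\mathcal M'$ also has $Y_1\to Q$.

Order the attributes in three groups: the $Z$'s, the $X$'s and the $Y$'s. Put $Q$ with the $X$'s for $\mathcal M$ and with the $Y$'s for $\mathcal M'$. Dependencies between groups respect this order, and those within a group come with their reverses. So both models are reciprocal.

\paragraph{When the models differ.} Ground graphs split over the components of a skeleton, so consider a connected skeleton. We claim that the two ground graphs are inequivalent iff
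\begin{quote}
$(\dagger)$ the skeleton is faultless, and a sequence of moves, each used in either direction, joins a start to a top.
\end{quote}
Let $C$ be a connected component of the subgraph on the $X$-variables that contains the $X_1$ of some start. Let $Q_C$ be the set of $Q$-variables attached to $C$. The set $C$ contains all the $X_2$-variables if moves join that start to a top, and none of them otherwise.

Let $C'$ be the component of the subgraph on the $Y$-variables that contains the copy of $C$ obtained by replacing $X_i$ with $Y_i$. If $C$ contains the $X_2$-variables and the skeleton has a fault, $C'$ consists of this copy and all the $Y_3$-variables. Otherwise it is just the copy.

Under $\mathcal M$, the sets $C\cup Q_C$ and $C'$ are strongly connected components. Under $\mathcal M'$, the sets $C$ and $Q_C\cup C'$ are. Every vertex of $C\cup Q_C$ has a child in $C'$. The only parents outside $C\cup Q_C\cup C'$ are a set $Z_C$ of $Z$-variables pointing into $C$ and a set $Z_{C'}$ pointing into $C'$. We have $Z_C\ne Z_{C'}$ iff $C$ contains the $X_2$-variables and the skeleton is faultless.

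Acyclify both graphs using one order in which $C$ precedes $Q_C$ and $Q_C$ precedes $C'$, for every such $C$. All other components and their parents are the same in both models. So the two acyclifications can differ only in the $Z$-parents of $Q_C$. These are $Z_C$ under $\mathcal M$ and $Z_{C'}$ under $\mathcal M'$. If $(\dagger)$ fails, the acyclifications coincide. If $(\dagger)$ holds, their adjacencies differ. This proves the claim.

\paragraph{Condition $(\dagger)$ and solutions.} A solution gives a grid skeleton. It is faultless, every entity has degree at least two, and moves wind through its rows from the start to a top. So it satisfies $(\dagger)$.

Conversely, assume $(\dagger)$, and take a shortest sequence of moves from a start to a top. Each entity has at most one horizontal move to its right and at most one to its left. It has none toward a side colored $\#$. It has a vertical move only if its east or west is $\#$, and then at most one. That move goes up for (odd row, east $\#$) and (even row, west $\#$), and down in the other two cases.

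A start has no lower neighbor, so the sequence is forced. It moves right until east is $\#$, then up, then left until west is $\#$, then up, and so on. Both ends of a horizontal move have upper neighbors, so the sequence reaches a top only by a vertical move.

Let $e_1,\dots,e_k$ be one of the rows crossed, listed from left to right. The horizontal moves supply upper neighbors $f_1,\dots,f_k$. These are unique, so $f_{j+1}$ is the right neighbor of $f_j$. By the definition of fitting, only $f_1$ has west $\#$ and only $f_k$ has east $\#$. The sequence next visits $f_1$ or $f_k$.

Since the four-step walks close, a horizontal move to the right from $f_j$ ends at $f_{j+1}$, and one to the left from $f_{j+1}$ ends at $f_j$. So the next row crossed, if there is one, is exactly $f_1,\dots,f_k$. The rows crossed, together with the row above the last of them, therefore give a rectangular array of fitting tiles. The color $\#$ propagates along its bottom row from the start and along its top row from the top. This array is a solution.

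Hence $\mathcal M$ and $\mathcal M'$ are equivalent on all skeletons iff there is no solution. When a solution exists, they already differ on a skeleton in which every entity has degree above one. \qed

\end{document}
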